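\documentclass[pre,onecolumn,amsfonts]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand\Cp{\mathsf{C}}
\newcommand\ath{\mathop{\mathrm{artanh}}\nolimits}
\newcommand\rc{\epsilon_{\mathrm{rc}}}

\begin{document}

\title{Finite-length performance of MacKay-Neal codes of fixed connectivity\\
near the Shannon limit of general symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block error probability of regular MacKay-Neal (MN) codes of length $M$ under optimal decoding is studied near the Shannon limit of an arbitrary binary-input output-symmetric memoryless channel. Messages are unbiased, and each check contains fixed numbers $K\ge2$ of message bits and $L\ge2$ of transmitted bits, the latter forming one cycle if $L=2$. It is proved that if the paramagnetic solution of Tanaka and Saad is strictly stable at the Shannon limit, then on all nearby channels the ensemble obeys the random-coding union bound, up to a bounded number of bits and an additive term $O(1/M)$. Its error probability is then within $O(M^{-1/2})$ of that of the best code of the same length and size, up to a logarithmic factor at the erasure channel. For $L\ge3$, typical codes also attain the sphere-packing exponent near capacity. If the solution is strictly unstable, decoding already fails at a positive distance from the Shannon limit. This can happen for only three choices of the connectivities, and a single moment of the channel decides whether it does.
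\end{abstract}

\maketitle

\section{Introduction}

We ask how closely a sparse code of fixed connectivity can imitate Shannon's random code on a general binary-input output-symmetric (BIOS) memoryless channel. Replica calculations for the binary symmetric channel (BSC) predicted that MN codes~\cite{MacKay} reach capacity with very small degrees~\cite{KMS}. Tanaka and Saad~\cite{TS} extended the calculation to BIOS channels. For the $(K,C,L)$-MN code with $K,L\ge2$ they found a paramagnetic solution whose free energy crosses the ferromagnetic one exactly at the Shannon limit. This solution is locally stable when
\begin{equation}\label{stab}
K\ge3,\qquad\text{or}\qquad K=2\ \text{ and }\ (C-1)E_1^L<1,
\end{equation}
where $E_1$ is the mean of the hyperbolic tangent of the channel field. Their conclusion that the limit is reached rests on replica symmetry and on a numerical search for competing solutions. The exceptions that they found depend on the channel.

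Several rigorous results have followed. Compound constructions reach capacity with bounded but sufficiently large degrees~\cite{HA,WM}, and some linear-size encoders imitate random codes by design~\cite{DI}. Spatially coupled MN codes with $K=L=3$ reach capacity under iterative decoding~\cite{OK,KasaiSC}; Ref.~\cite{KasaiSC} also shows that density evolution fails for $K=L=2$, $C\le5$ on some BSCs of capacity above the rate. The work closest to ours is that of Kasai~\cite{KasaiMAP}. He proves that the uncoupled ensemble with $K=L=3$ has block error probability $O(\log M/M)$ on every fixed BIOS channel of capacity above its rate. His main tool is an entropy inequality for a single check. For those degrees it would also give a comparison with random codes up to polynomial factors, but the analogous inequality is false when $K=2$ or $L=2$.

Here we show that the local condition (\ref{stab}) governs the performance for all $K,L\ge2$ and all BIOS channels, apart from the marginal case of equality, and that it does so at finite length. Let $W_0$ be a channel whose capacity equals the code rate $R=K/C$. If (\ref{stab}) holds at $W_0$, the ensemble is as good as the random-coding union bound on all channels near $W_0$, up to $O(1)$ bits and an additive $O(1/M)$ (Theorem~\ref{t1}). Consequently, unless $W_0$ is an erasure channel, the mean block error probability is
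\begin{equation}\label{normal}
\langle P_e\rangle=Q\!\left(\frac{M(\Cp-R\ln2)+\frac12\ln M}{\sqrt{MV}}\right)+O(M^{-1/2}),
\end{equation}
where $\Cp$ is the capacity in nats, $V$ is the dispersion and $Q$ is the Gaussian tail function. No code of the same length and size does better, to this accuracy. For $L\ge3$, typical codes also have the optimal error exponent near capacity (Theorem~\ref{t2}). If the inequality in (\ref{stab}) is strictly reversed, the threshold lies strictly below the Shannon limit (Theorem~\ref{t3}). For example, the $(2,6,2)$ code is a repeat-accumulate code with only four edges per transmitted bit, and it satisfies (\ref{normal}) near every non-erasure BIOS channel of capacity $1/3$ bit.

Section~\ref{frame} fixes the channels and the ensemble. Section~\ref{analysis} proves the central inequality, which says that no third solution competes with a stable paramagnetic one. Section~\ref{results} derives the theorems, and Sec.~\ref{concl} concludes. The cases $K=2$, $C\le5$ of the inequality are treated in the Appendix.

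\section{The general framework}\label{frame}

\subsection{Symmetric channels}

Bits are written as spins $\pm1$, and logarithms are natural. Put
\[
I(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),\qquad
d(u\|x)=\tfrac{1+u}2\ln\tfrac{1+u}{1+x}+\tfrac{1-u}2\ln\tfrac{1-u}{1-x}.
\]
We represent the output of a BIOS channel $W$ by $\zeta=\tanh h$, where the field $h$ is half the log-likelihood ratio. The channel is specified by the law of $\theta=|\zeta|$. Given $\theta$ and the input $+1$, we have $\zeta=\pm\theta$ with probabilities $(1\pm\theta)/2$. Write $z=1-\theta^2$. With averages taken for the input $+1$,
\[
\Cp=\langle I(\theta)\rangle=\langle\ln(1+\zeta)\rangle,\quad
V=\mathrm{Var}\ln(1+\zeta),\quad
E_1=\langle\zeta\rangle=\langle\theta^2\rangle,\quad
B=\langle\sqrt z\rangle .
\]
Neighborhoods of a channel refer to weak convergence of the law of $\theta$, under which these four quantities are continuous. The BSC has constant $\theta$, and an erasure channel has $\theta\in\{0,1\}$.

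For a word $\tau$ of length $M$ let $i(\tau)=\sum_l\ln(1+\tau_l\zeta_l)$. Let $\mathbf 1$ be the all-plus word. The random-coding union bound~\cite{PPV} for $k$ information bits is
\[
\rc(k)=\bigl\langle\min\{1,\,2^k\Pr[\,i(\bar\tau)\ge i(\mathbf 1)\mid\zeta\,]\}\bigr\rangle ,
\]
where $\mathbf 1$ is sent and $\bar\tau$ is a uniformly random word.

\subsection{MN code}

Fix integers $K,L\ge2$ and $C>K$, and put $R=K/C$. There are $N=RM$ message spins $\sigma_j$ of degree $C$, $M$ transmitted spins $\tau_l$ of degree $L$, and $M$ checks. Each check has $K$ sockets for message spins and $L$ sockets for transmitted spins, and requires their product to be $+1$. The two kinds of sockets are matched to the spins independently and uniformly at random.

For $L=2$ the transmitted spins and the checks form a union of cycles, and a short cycle is a codeword of bounded weight. We therefore condition on there being a single cycle when $L=2$. This gives a repeat-accumulate code.

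The square matrix acting on $\tau$ need not be invertible, and is singular for every even $L$. As in Ref.~\cite{KasaiMAP}, a uniformly random solution $(\sigma,\tau)$ is chosen and $\tau$ is sent. For even $K$ we identify $(\sigma,\tau)$ with $(-\sigma,\tau)$. At least $2^{N-1}$ solutions remain after this identification. We denote by $P_e$ the probability that the optimal decoder fails to recover the solution, and by $\langle P_e\rangle$ its ensemble mean. By linearity and symmetry we may assume that the all-plus solution was chosen.

The letters $A$ and $c$ denote positive constants, independent of $M$, whose values may change from line to line.

\section{Analysis}\label{analysis}

\subsection{Counting solutions}

Fix a word $\tau$ with $b$ minus signs. Let $\mu(a,b)$ be the expected number of messages $\sigma$ with $a$ minus signs for which $(\sigma,\tau)$ is a solution. The overlaps with the sent solution are $u=1-2a/N$ and $v=1-2b/M$. For $u,v\in[0,1]$ define
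\begin{equation}\label{J}
J(u,v)=\inf_{0\le x,y<1}\bigl[\ln(1+x^Ky^L)+Kd(u\|x)+Ld(v\|y)\bigr],\qquad
X(u,v)=J(u,v)-RI(u).
\end{equation}
The function $J$ is continuous: it is an infimum of continuous functions, and also the minimum of a lower semicontinuous function over the closed square.

If the spins of a check are given separate means in place of $x$ and $y$, the bracket is convex in their inverse hyperbolic tangents. Averaging these within each kind of spin therefore lowers it. Giving an additional spin the mean $u$ or $v$ now shows that \emph{$J$ is nonincreasing in $K$ and in $L$}. For $L=2$, the choice $x=u$, $\ath y=\frac12\ath v$ gives $J\le I(v)$, and the two kinds of spin can be exchanged. Hence, for all $K,L\ge2$,
\begin{equation}\label{Jtriv}
J(u,v)\le\min\{I(u),I(v)\}.
\end{equation}

The following lemma uses the standard enumeration of socket configurations; compare Ref.~\cite{KasaiMAP}.

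\begin{lemma}\label{count}
(a) For all $a,b$, we have $\mu(a,b)\le AM\,2^{N-M}e^{MX(|u|,|v|)}$.

(b) Let $v_0<1$, with $(C-1)v_0^L<1$ if $K=2$. Suppose that $X<0$ on $(0,1]\times[0,v_0]$. Then $\sum_a\mu(a,b)\le A2^{N-M}$ whenever $|v|\le v_0$.

(c) Let $B_0<1$, or $B_0=1$ if $L\ge3$. For all small $\delta>0$, the sum of $\binom Mb\mu(a,b)B_0^b$ over $a,b<\delta M$ with $(a,b)\ne(0,0)$ is $O(1/M)$.
\end{lemma}

\begin{pf}
We first dispose of the conditioning for $L=2$. In both the conditioned and the unconditioned ensemble, the set of checks in which $\tau$ has odd parity is uniform given its size $2k$. For $0<b<M$, the probabilities of this size are respectively
\[
\frac Mk\binom{b-1}{k-1}\binom{M-b-1}{k-1}\binom Mb^{-1}
\quad\text{and}\quad
\frac{4^kM!}{(2k)!\,(b-k)!\,(M-b-k)!}\binom{2M}{2b}^{-1},
\]
the first being zero for $k=0$. Their ratio is
\[
\frac{Mk}{b(M-b)}\,4^{-k}\binom{2k}k\binom{2M}{2b}\binom Mb^{-2}
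\le A\sqrt{\frac{Mk}{b(M-b)}}\le A,
\]
by Stirling's formula and $k\le\min(b,M-b)$. For $b=0$ or $M$ the two ensembles agree. It thus suffices to bound $\mu$ without conditioning, except that for $L=2$ we may omit the terms $a=0$, $0<b<M$, which vanish.

Put independent spins of means $x$ and $y$ on the two kinds of sockets. Given that there are $Ca$ and $Lb$ minus signs, their positions have the law induced by the random matchings. All checks are satisfied with probability $[(1+x^Ky^L)/2]^M$. Let $\Pi$ be the probability of the counts $Ca$, $Lb$ given this event. Bayes' rule and Stirling's formula give
\begin{equation}\label{bayes}
\mu(a,b)\le A\sqrt{(1+a)(1+b)}\,\binom Na2^{-M}\,\Pi\,
e^{M[\ln(1+x^Ky^L)+Kd(u\|x)+Ld(v\|y)]}.
\end{equation}
Give $x,y$ the signs of $u,v$, and use $\Pi\le1$ and $\binom Na\le2^Ne^{-NI(u)}$. This proves (a).

For (b), take $y=v$. Take $x=u$ if $K\ge3$, and $x=u/(1+v_0^L)$ if $K=2$. The bracket in (\ref{bayes}) is at most $|u|^3$ in the first case and $u^2v_0^L/(1+v_0^L)+O(u^4)$ in the second. Since $RI(u)\ge Ku^2/(2C)$, the bracket minus $RI(u)$ is at most $-cu^2$ for $|u|\le u_0$, with $u_0$ small.

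In this range, a satisfied check has each of the counts $(0,0),(2,0),(0,2),(2,2)$ with probability at least $c$. Its law thus contains a fixed multiple of the uniform law on these four points, which gives $\Pi\le A/M$. Also $\binom Na\le AM^{-1/2}2^Ne^{-NI(u)}$. Hence $\mu\le AM^{-1/2}2^{N-M}e^{-cMu^2}$, and the sum over $a$ is at most $A2^{N-M}$. For $|u|\ge u_0$, compactness gives $X\le-c$, and (a) applies.

For (c), let $\Xi(\alpha,\beta)$ be the even part of $(1+\alpha)^K(1+\beta)^L$, and let $H$ be the binary entropy. Bounding a coefficient of $\Xi^M$ by its value at $\alpha=\sqrt{a/M}$, $\beta=\sqrt{b/M}$ gives
\[
\binom Mb\mu(a,b)\le A\sqrt{(1+a)(1+b)}\;\Xi^M\alpha^{-Ca}\beta^{-Lb}
e^{-(C-1)NH(a/N)-(L-1)MH(b/M)} .
\]
Here $\Xi\le1+A\alpha^2+A\beta^2$. For $L=2$ and any $\varepsilon>0$ we even have $\Xi\le1+A_\varepsilon\alpha^2+(1+\varepsilon)\beta^2$. Since $H(r)\ge r\ln(1/r)+r(1-r)$, the right side is at most
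\[
A\Bigl(\frac{Aa}M\Bigr)^{(C/2-1)a}\times
\begin{cases}(Ab/M)^{(L/2-1)b},&L\ge3,\\ \sqrt{1+b}\;e^{(\varepsilon+\delta)b},&L=2.\end{cases}
\]
If $L=2$, choose $B_0e^{\varepsilon+\delta}<1$. A nonzero term has $Ca+Lb$ even, so its total power of $1/M$ is a positive integer. For small $\delta$ the sum is therefore $O(1/M)$.
\end{pf}

\subsection{Overlap of two replicas}

Consider two spins, each with law $p(\tau)=(1+\tau\theta)/2$, whose joint law has odds ratio $e^{4s}$. Their correlation $v=1-w$ satisfies
\begin{equation}\label{w}
(1+v)^2-e^{4s}(1-v)^2=4\theta^2,\qquad
w(z,s)=\frac{2z}{1+\sqrt{1+(e^{4s}-1)z}} .
\end{equation}
The joint law can be written as
\begin{equation}\label{sink}
p(\tau)p(\tau')\exp\bigl[s(\tau\tau'-1)+g_s(\tau\theta)+g_s(\tau'\theta)\bigr].
\end{equation}
The diagonal entries define $g_s$, which obeys $|g_s|\le2|s|$, and the off-diagonal entries equal $w/4$. Differentiating the total mass with respect to $s$ shows that, with $p=(1-\theta)/2$,
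\begin{equation}\label{G}
G(z,s)\equiv\int_0^sw(z,s')\,ds'=2\sum_\tau p(\tau)g_s(\tau\theta)
=(1-p)\ln\frac{1-p-w/4}{(1-p)^2}+p\ln\frac{p-w/4}{p^2}.
\end{equation}
In particular $G(z,\infty)=\ln2-I(\theta)\equiv\mathcal H(z)$. For a channel $W$ put
\[
G_W(s)=\langle G(z,s)\rangle,\qquad v_s=1-G_W'(s),\qquad
\Lambda_W(v)=\sup_{s\ge0}\bigl[G_W(s)-s(1-v)\bigr].
\]
Then $\Lambda_W$ vanishes for $v\le E_1$ and is positive for $v>E_1$. Moreover $\Lambda_W'(v_s)=s$ and $\Lambda_W(1)=\ln2-\Cp$. We shall see that $\Lambda_W(v)$ measures how rare the overlap $v$ is among words that fit the channel output.

\begin{lemma}\label{chan}
(a) For $s\ge0$, $G_W(s)$ is at least its value for any BSC of capacity at least $\Cp$. The same therefore holds for $\Lambda_W$, and $E_1$ is at most the value of $\theta^2$ for that BSC.

(b) The function $T(v)=\Lambda_W(v)-I(v)+R\ln2$ is convex on $[E_1,1]$. For a BSC of capacity $R\ln2$ it satisfies $T(v)\ge\frac14(1-v)\ln(1/z)$ there.
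\end{lemma}

\begin{pf}
We have $w_z=[1+(e^{4s}-1)z]^{-1/2}$. For $z'>z$ the ratio $w_z(z',s)/w_z(z,s)$ decreases in $s$. So $G_z/\mathcal H'$, which is the share of $[0,s]$ in $\int_0^\infty w_z$, increases with $z$. Thus $G$ is an increasing convex function of $\mathcal H$, and Jensen's inequality gives the first claim of (a). The last follows by letting $s\to0$. This is the same kind of convexity as in Mrs.\ Gerber's lemma~\cite{WZ}.

For fixed $\theta$, Eq.~(\ref{w}) reads $e^{4(s-\ath v)}=1-4\theta^2/(1+v)^2$. Hence $s-\ath v$ is nondecreasing in $s$, which means $dv/ds\le1-v^2$. By Jensen's inequality this bound survives averaging over $\theta$. So $T'(v_s)=s-\ath v_s$ is nondecreasing. For a BSC of capacity $R\ln2$ we have $T(1)=0$ and $T'(1)=\frac14\ln z$.
\end{pf}

The central statement of the paper is the following.

\begin{proposition}\label{main}
Let $W$ have capacity $R\ln2$. If $K=L=2$ and $C\le5$, assume that $(C-1)E_1^2\le1$. Then
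\begin{equation}\label{ineq}
X(u,v)<\Lambda_W(v)\qquad\text{for }0<u\le1,\ 0\le v\le1,\ (u,v)\ne(1,1).
\end{equation}
Unless $K=L=2$ and $C\le5$, condition (\ref{stab}) holds for every such $W$.
\end{proposition}

Equality holds at the paramagnetic point $(0,E_1)$ and at the ferromagnetic point $(1,1)$. The proof takes up the rest of this section and the Appendix.

\subsection{Saddle-point equations}

For $v=0$ we have $X=-RI(u)$. For $v=1$, Eq.~(\ref{Jtriv}) gives $X\le(1-R)I(u)$. In both cases (\ref{ineq}) holds, so let $0<v<1$.

For $0<u<1$ the minimizer in (\ref{J}) is unique and interior. With $\hat x=x^{K-1}y^L$, $\hat y=x^Ky^{L-1}$ and $q=x\hat x=y\hat y$, it satisfies
\[
u=\frac{x+\hat x}{1+q},\qquad v=\frac{y+\hat y}{1+q},\qquad
\partial_uX=K\ath\hat x-R\ath u,\qquad \partial_vX=L\ath\hat y .
\]
Since $\hat x\le v^L$, the derivative $\partial_uX$ tends to $-\infty$ as $u\to1$. Also $X(0,v)=0$. So if (\ref{ineq}) fails at some $u$, it fails at a point with the same $v$, with $0<u<1$ and with $\partial_uX=0$. All such points lie on the curve
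\begin{equation}\label{curve}
\hat x=\tanh m,\quad x=\tanh[(C-1)m],\quad u=\tanh Cm,\quad y^L=\hat x/x^{K-1},\qquad m>0,\ y<1.
\end{equation}
Along the curve put $s=L\ath\hat y$, which increases with $m$. Substitution in (\ref{J}) gives $X=\Gamma-s(1-v)$, where
\begin{equation}\label{Gamma}
\Gamma=L\ln(1+\hat y)-(L-1)\ln(1+q)+(K-R)\ln(1+u)-K\ln(1+x).
\end{equation}
We have $dX=s\,dv$, and hence $d\Gamma=(1-v)\,ds$. As $m\to\infty$, both $X$ and $\Gamma$ tend to $(1-R)\ln2$.

It remains to prove $X<\Lambda_W(v)$ on this curve. By the monotonicity of $J$, four cases suffice:
\begin{enumerate}
\item[(I)] $K=3$, $L=2$, with real $C=3/R>3$;
\item[(II)] $K=L=2$, $C\ge6$;
\item[(III)] $K=L=2$, $C\le5$;
\item[(IV)] $K=2$, $L=3$, $C\le5$.
\end{enumerate}
Except in (III), Lemma~\ref{chan}(a) lets us take $W$ to be the BSC of capacity $R\ln2$. Its parameters are denoted by $\theta$ and $z$ from now on.

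Define $\Theta=\frac14[(1+v)^2-e^{4s}(1-v)^2]$ along the curve. By (\ref{w}),
\begin{equation}\label{sign}
w(z,s)-(1-v)\quad\text{has the sign of}\quad\Theta-\theta^2 .
\end{equation}
Let $L=2$ and $\xi=x^K$, so that $\hat y=\xi y$ and $q=\xi y^2$. Then $\Theta$ factorizes:
\begin{equation}\label{Theta}
\Theta=\Bigl(\frac{1+\hat y}{1-\hat y}\Bigr)^2\,\frac{y(1-\xi)(1-q)}{(1+q)^2}.
\end{equation}
Using $y=\sqrt{q/\xi}$ and $\hat y=\sqrt{q\xi}$, we obtain
\begin{equation}\label{dTheta}
\frac{d\ln\Theta}{d\ln x}=\lambda U_1-KU_2,\qquad
U_1=g+\frac{1-6q+q^2}{2(1-q^2)},\qquad U_2=\frac{1+\xi}{2(1-\xi)}-g,
\end{equation}
where
\[
g=\frac{2\hat y}{1-\hat y^2},\qquad
\lambda=\frac{d\ln q}{d\ln x}=1+f\,\frac{1-\hat x^2}{1-x^2},\qquad
f=\frac{x}{(C-1)\hat x}\le1 .
\]
Note that $U_2>0$, because $\hat y\le\xi$.

\subsection{The case $K\ge3$}

We treat case (I), and first show that $\Theta$ is strictly decreasing wherever $y<1$. By (\ref{dTheta}) it suffices to prove
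\begin{equation}\label{two}
4(1-q^2)U_1\le5(1-\xi^2)U_2,\qquad \lambda\,\frac{1-\xi^2}{1-q^2}<\frac{12}5 .
\end{equation}

Since $q\le\xi$, we have $5\xi^2+4q^2\ge9\xi q$, and so $g\,(9-5\xi^2-4q^2)\le18\hat y$. Twice the difference of the two sides of the first inequality is therefore at least
\[
1-2\kappa\xi+(5-4y^4)\xi^2,\qquad \kappa=18y-12y^2-5 .
\]
This is nonnegative if $\kappa\le\sqrt{5-4y^4}$. For $y\le\frac12$ we have $\kappa\le1$. For $y=1-\varepsilon$ with $\varepsilon\le\frac12$,
\[
5-4y^4-\kappa^2=4\varepsilon(1-9\varepsilon+40\varepsilon^2-37\varepsilon^3)
\ge4\varepsilon\bigl(1-9\varepsilon+\tfrac{43}2\varepsilon^2\bigr)\ge0 .
\]

For the second inequality put $r=\sqrt{1-x^2}$. Its left side equals
\[
(3-3r^2+r^4)\,\frac{r^2+f(1-\hat x^2)}{1-x^2\hat x^2}.
\]
Because $C\ge3$, concavity of $\tanh$ gives $f\le(1+r)/2$, and also $\hat x^2\le(1-r)/(1+r)$. Replace $f$ by its bound. The fraction is then monotone in $\hat x^2$, so it is at most the larger of its end values. This is $(1+r+2r^2)/2$ for $r\ge\frac12$, and $(1+r)/(2-r)$ for $r\le\frac12$. In the first case,
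\[
\tfrac{24}5-(3-3r^2+r^4)(1+r+2r^2)
=\tfrac{131}{3645}+\tfrac{29}{81}\bigl(r-\tfrac23\bigr)
+\bigl(r-\tfrac23\bigr)^2\bigl(\tfrac{365}{81}+\tfrac{161}{27}r+r^2-\tfrac{11}3r^3-2r^4\bigr).
\]
The last factor exceeds $4$ on $[0,1]$, so the expression is positive. In the second case, $(3-3r^2+r^4)(1+r)+\frac{12}5r$ increases on $[0,\frac12]$ and is less than $4.67<\frac{24}5$ at $r=\frac12$. This proves (\ref{two}).

Now $y>1$ for small $m$, $y<1$ for large $m$, and $\Theta=1$ whenever $y=1$. Since $\Theta$ decreases while $y<1$, the set where $y<1$ is a half-line $m>m_0$.

At $m_0$ we have $\Gamma=\ln(1+x^3)+(3-R)\ln(1+u)-3\ln(1+x)$. This expression vanishes at $m=0$. Its derivative with respect to $\ath x$ is $3[\tanh(\ath x+\ath x^2)-u]$, which is nonpositive for $m\le m_0$ because $x^2\le\hat x$ there. So $\Gamma(m_0)\le0$.

Consider $\Delta(m)=G(z,s)-\Gamma$, which is a lower bound for $\Lambda_W(v)-X$. By (\ref{sign}), $\Delta$ first increases and then strictly decreases. Since $\Delta(m_0)>0$ and $\Delta(\infty)=0$, it is positive throughout. This settles case (I).

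\subsection{The case $K=2$}\label{K2}

Here $y^L=\tanh m/\tanh[(C-1)m]$ increases from $1/(C-1)$ to $1$. Hence $v$ increases from $v_c=(C-1)^{-1/L}$ to $1$, while $X$ increases from $0$. Since $dX/dv=s$ increases, $X$ is a convex function of $v$ along the curve. For $v>v_c$ it equals $\max_uX(u,v)$.

For $L=2$ we need two more facts. First,
\begin{equation}\label{S}
S(v)=X-I(v)+R\ln2\quad\text{is convex on }[v_c,1],\text{ and }S(1)=0 .
\end{equation}
Indeed $S'=s-\ath v=-\ath[(y-\hat y)/(1-q)]$, and
\[
\frac{d}{d\ln x}\ln\frac{y-\hat y}{1-q}=\frac{\lambda(1+q)}{2(1-q)}-\frac{1+\xi}{1-\xi}<0,
\]
because $\lambda\le(2-x^2-\hat x^2)/(1-\xi)\le2(1-q)/(1-\xi)$ and $q<\xi$. The inequality to be proved can be written as $S<T$.

Second, $x^{-1}\ath x=\int_0^1(1-r^2x^2)^{-1}dr$ is log-convex in $x^2$, with logarithmic slope $\frac13$ at zero. Since $(C-1)y^2=(x^{-1}\ath x)/(\hat x^{-1}\ath\hat x)$ and $\hat x^2=\xi y^4$, we get
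\begin{equation}\label{ygrow}
\ln(y/v_c)\ge\xi(1-y^4)/6 .
\end{equation}

We now prove case (II), in three steps.

\emph{Step 1: $\Theta>\theta^2$ for $\xi\le\frac12$.} In this range $y^2\le\ath x/(5x)<\frac14$. Use $\ln(1-q)-2\ln(1+q)\ge-3q$, valid for $q\le\frac13$. Then (\ref{Theta}) and (\ref{ygrow}) give
\[
\ln(\Theta/v_c)\ge\xi k(y)+\ln(1-\xi),\qquad k(y)=4y-3y^2+(1-y^4)/6 .
\]
The function $k$ increases on $[0,\frac12]$, and $k(v_c)<2\ln2$. Concavity in $\xi$ therefore yields $\Theta\ge\Theta_C\equiv\frac12v_ce^{k(v_c)/2}$, and $\Theta_C<v_c$.

For $C=6$ we have $\Theta_C>0.438$ and $\theta^2<0.426$. For $C=7$ we have $\Theta_C>0.389$ and $\theta^2<0.370$. For $C\ge8$ use $\theta^2\le2I(\theta)=(4\ln2)/C$. The logarithmic derivative of $C\Theta_C=(1+v_c^2)e^{k(v_c)/2}/(2v_c)$ with respect to $v_c$ is at most $2-v_c-1/v_c<0$. Hence $C\Theta_C\ge8\Theta_8>2.81>4\ln2$. This also shows $\theta^2<v_c$, so (\ref{stab}) holds for $C\ge6$ and every $L\ge2$.

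\emph{Step 2: $\Theta$ decreases while $\xi\ge\frac12$ and $v\le0.71$.} These conditions force $y^2<0.3$. We have $f(1-\hat x^2)\le x/\ath x\le1-\xi/3$, so $\lambda\le2(1-\frac23\xi)/(1-\xi)$. Also $U_1\le g+\frac12-2.9q$. By (\ref{dTheta}) it is enough that
\[
g\,\bigl(2-\tfrac53\xi\bigr)<\xi\bigl[\tfrac56+2.9\bigl(1-\tfrac23\xi\bigr)y^2\bigr].
\]
By $g\le2\xi y/(1-0.3\xi^2)$ and the inequality of arithmetic and geometric means, this follows from
\[
\frac{2-\frac53\xi}{1-\frac23\xi}\cdot\frac{\sqrt{1-\frac23\xi}}{1-0.3\xi^2}<\sqrt{29/12}=1.554\ldots
\]
Both factors on the left decrease in $\xi$, and their product is less than $1.545$ at $\xi=\frac12$.

\emph{Step 3: large overlaps.} For $C=6$ and $x=0.77$, Eqs.~(\ref{curve}) and (\ref{Gamma}) give $v=v_*=0.7051\ldots$ and $S<0.0323<0.034<\frac16(1-v_*)\ln2$. By (\ref{S}), $S(v)<\frac16(1-v)\ln2$ on $[v_*,1)$ when $C=6$. For general $C$,
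\[
S(v)=\max_u\bigl\{J(u,v)-I(v)+R[\ln2-I(u)]\bigr\},
\]
and $J-I(v)\le0$ by (\ref{Jtriv}). So $S/R$ is nondecreasing in $R$. For all $C\ge6$ and $v\in[v_*,1)$ it follows that
\[
S(v)<\tfrac12(1-v)R\ln2\le\tfrac14(1-v)\ln(1/z)\le T(v),
\]
where we used $\ln(1/z)\ge2I(\theta)$ and Lemma~\ref{chan}(b).

On $[v_c,v_*]$, the derivative $\Lambda_W'(v)-s$ of $\Lambda_W-X$ has the sign of $\Theta-\theta^2$, by (\ref{sign}). By Steps 1 and 2 this sign changes at most once, from plus to minus. Since $\Lambda_W-X$ is positive at both ends, it is positive in between. This settles case (II). Cases (III) and (IV) are in the Appendix.

\section{Results}\label{results}

Throughout this section $W_0$ is a BIOS channel of capacity $R\ln2$. By Proposition~\ref{main}, condition (\ref{stab}) can fail at $W_0$ only for the $(2,3,2)$, $(2,4,2)$ and $(2,5,2)$ codes.

\subsection{Stable paramagnetic solution}

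\begin{theorem}\label{t1}
Let $K,L\ge2$ and $C>K$, and let (\ref{stab}) hold at $W_0$. There are a neighborhood $\mathcal U$ of $W_0$ and constants $A,c>0$ such that, for all $M$ and all $W\in\mathcal U$,
\[
\langle P_e\rangle\le\rc(N+A)+A/M .
\]
If $L\ge3$, there is a set $\mathcal G$ of codes, of probability at least $1-A/M$ and independent of $W$, such that
$\langle P_e1_{\mathcal G}\rangle\le\rc(N+A)+Ae^{-cM}$.
\end{theorem}

\begin{pf}
Write $G_0,\Lambda_0$ for the functions belonging to $W_0$, and $H_0=(1-R)\ln2$. Proposition~\ref{main} gives $X(u,v)<0$ for $u>0$ and $v\le E_1(W_0)$. The expansion in the proof of Lemma~\ref{count}(b) gives $X\le-cu^2$ for small $u$, also for $v$ slightly above $E_1(W_0)$. By compactness, the hypothesis of Lemma~\ref{count}(b) therefore holds for some $v_0>E_1(W_0)$.

Take $\mathcal U$ so small that $B\le B_0<1$ on it. Choose $\delta<1/(C+L)$ as in Lemma~\ref{count}(c), such that its assertion for $B_0=1$ also holds when $L\ge3$. We divide the competing solutions into three groups:
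\begin{enumerate}
\item those with $b<\delta M$ and $\min(a,N-a)<\delta M$;
\item the others with $|v|\ge v_0$;
\item those with $|v|<v_0$.
\end{enumerate}

The overlaps of the second group lie in a fixed compact set. We claim that each point of this set admits a real $s$ with
\begin{equation}\label{cover}
X(|u|,|v|)<G_0(s)-s(1-v).
\end{equation}
For $v\ge v_0$ this is Proposition~\ref{main}, together with $X(0,v)=0<\Lambda_0(v)$. For $v\le-v_0$, note that $w(z,s)\le w(1,s)=1-\tanh s$. Hence $G_0(s)\le\ln(1+\tanh s)$ for $s\ge0$, and the reverse inequality holds for $s\le0$. The supremum over $s\le0$ of the right side of (\ref{cover}) is thus at least $I(v)\ge\Lambda_0(|v|)$. This proves the claim unless $|u|=1$ and $v=-1$, where $X\le H_0<I(-1)$. By compactness, finitely many values of $s$ suffice in (\ref{cover}), with a common margin $4\varepsilon>0$.

We use a typical-pair decoder, in the spirit of Ref.~\cite{Aji}. Let $P(\tau)=\prod_l(1+\tau_l\zeta_l)/2$. Call $\tau$ typical if
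\[
P(\tau)\ge e^{-M(H_0+\varepsilon)}\quad\text{and}\quad
\sum_lg_s(\tau_l\zeta_l)\ge M\bigl[\tfrac12G_0(s)-\varepsilon\bigr]
\quad\text{for each of the chosen }s .
\]
The decoder selects the most likely solution among those with typical $\tau$. Ties count as errors. The optimal decoder is at least as good.

The functions $g_s$ are bounded, and $\langle[(1+\zeta)/2]^{-1/2}\rangle\le\sqrt2$. By (\ref{G}) and Chernoff's bound, if $\mathcal U$ is small the sent word is typical except with probability $Ae^{-cM}$.

Both marginals of (\ref{sink}) equal $p$. Taking the product over all positions gives
\[
\sum_\tau P(\tau)\exp\sum_l\bigl[s(\tau_l-1)+g_s(\zeta_l)+g_s(\tau_l\zeta_l)\bigr]=1 .
\]
If the sent word is typical, the number of typical words of overlap $v$ is therefore at most
\[
\exp\bigl\{M[H_0-G_0(s)+s(1-v)+3\varepsilon]\bigr\}.
\]
The code is independent of the noise, and $2^{N-M}=e^{-MH_0}$. By Lemma~\ref{count}(a) and (\ref{cover}), the second group contributes at most $AM^3e^{-\varepsilon M}$ to the error probability.

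For the third group, condition on $\zeta$ and apply Lemma~\ref{count}(b) to every word with $i(\tau)\ge i(\mathbf 1)$. The contribution is at most $\rc(N+A)$.

In the first group we may assume $a<\delta M$. For even $K$ this follows from the identification of $\sigma$ with $-\sigma$. For odd $K$, the inequalities $N-a<\delta M$ and $b<\delta M$ would leave a check with exactly $K$ minus signs, which is impossible. A word with $b$ minus signs is at least as likely as the sent word with probability at most $B^b$. By Lemma~\ref{count}(c) this group contributes $O(1/M)$. If $L\ge3$, the group is empty except with probability $O(1/M)$, and we let $\mathcal G$ be the event that it is empty.
\end{pf}

To state the consequences, recall Gallager's function and the sphere-packing exponent,
\[
E_0(\rho)=-\ln\Bigl\langle\Bigl[\tfrac12(1+\theta)^{\frac1{1+\rho}}+\tfrac12(1-\theta)^{\frac1{1+\rho}}\Bigr]^{1+\rho}\Bigr\rangle,\qquad
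E_{\rm sp}=\sup_{\rho\ge0}\bigl[E_0(\rho)-\rho R\ln2\bigr].
\]
Let $E_r$ be the same supremum over $0\le\rho\le1$. We use two classical facts. First, $\rc(N)\le e^{-ME_r}$~\cite{Gallager,PPV}. Second, when $E_{\rm sp}$ is finite and continuous at $R$, every sequence of codes whose rates have lower limit at least $R$ has error probability at least $e^{-M(E_{\rm sp}+o(1))}$~\cite{SGB,Nak}.

\begin{theorem}\label{t2}
Under the assumptions of Theorem~\ref{t1}, the following hold for a sufficiently small $\mathcal U$.

(a) If $W_0$ is not an erasure channel, (\ref{normal}) holds uniformly in $W\in\mathcal U$. Every code of length $M$ with at least $2^{N-1}$ equiprobable messages has error probability at least the right side of (\ref{normal}). If $W_0$ is an erasure channel, the same is true with remainder $O(M^{-1/2}\ln M)$.

(b) If $L\ge3$ and $W\in\mathcal U$ is a fixed channel with $\Cp>R\ln2$, then $-M^{-1}\ln P_e\to E_{\rm sp}$ in probability.
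\end{theorem}

\begin{pf}
The argument for (a) is the usual one for the third-order term~\cite{PPV}. Write $i=i(\mathbf 1)$, a sum of $M$ independent terms. Their third moments are uniformly bounded, and $V$ is bounded away from zero near $W_0$. So the Berry--Esseen theorem applies uniformly in $W$.

Put $\gamma=N\ln2-\frac12\ln M$. On the event $i(\tau)\le\gamma$, the density of the output given $\tau$, relative to the output for a uniform input, is at most $e^\gamma$. Summing over the decoding regions shows that every code with at least $2^{N-1}$ messages has error probability at least $\Pr(i\le\gamma)-2M^{-1/2}$. This gives the lower bound.

Suppose that $W_0$ is not an erasure channel. Except with probability $e^{-cM}$, the variance of $i$ given all the $\theta_l$ is at least $cM$. The conditional Berry--Esseen bound then gives each unit interval probability at most $AM^{-1/2}$. Hence, for every $t$,
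\[
\Pr[\,i(\bar\tau)\ge t\mid\zeta\,]=\bigl\langle e^{-i}1_{i\ge t}\bigm|\theta_1,\dots,\theta_M\bigr\rangle\le AM^{-1/2}e^{-t}.
\]
It follows that
\[
\rc(N+A)\le\langle\min(1,Ae^{\gamma-i})\rangle+e^{-cM}\le\Pr(i\le\gamma)+AM^{-1/2}.
\]
Theorem~\ref{t1} now gives (\ref{normal}). Without the assumption on $W_0$ we use the bound $e^{-t}$ in place of $AM^{-1/2}e^{-t}$, which shifts $\gamma$ by $\frac12\ln M$.

For (b), note that $E_r=0$ and $E_0(1)<R\ln2$ at $W_0$. Near $W_0$ we therefore have $E_r<c$, and $E_r=E_{\rm sp}$ by concavity of $E_0$. Theorem~\ref{t1} gives $\langle P_e1_{\mathcal G}\rangle\le Ae^{-ME_{\rm sp}}$. Markov's inequality and the sphere-packing bound complete the proof.
\end{pf}

\subsection{Unstable paramagnetic solution}

\begin{theorem}\label{t3}
Let $K=L=2$, and let $(C-1)E_1^2>1$ at $W_0$. Then $\langle P_e\rangle\to1$ uniformly on a neighborhood of $W_0$. This neighborhood contains channels of capacity above the rate.
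\end{theorem}

\begin{pf}
We use the linear estimator of Kesten and Stigum~\cite{KS,EKPS} to show that the channel outputs are redundant. Choose $\gamma>0$ and the neighborhood so that $\kappa=(C-1)(1-\gamma)^2E_1^2\ge\kappa_0>1$ on it.

Put each transmitted position in a set $D$ independently with probability $\gamma$. Set $\zeta_l'=0$ on $D$ and $\zeta_l'=\zeta_l$ elsewhere. Reveal each message spin independently with probability $\delta$. Given the sent solution, the variables $\tau_l\zeta_l'$ are independent, with first and second moments equal to $(1-\gamma)E_1$.

A check joins two message spins $j,j'$ and two transmitted spins $l,l'$, and imposes $\sigma_j\sigma_{j'}=\tau_l\tau_{l'}$. Give it the weight $\zeta_l'\zeta_{l'}'$. Fix a check containing $j$. Consider the non-backtracking paths of $n$ checks between message spins that start at $j$, avoid this check and end at a revealed spin. Let $Z_j$ be the sum over these paths of the revealed value times the product of the weights. If the relevant neighborhood in the factor graph is a tree, then
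\[
\langle\sigma_jZ_j\rangle=\delta\kappa^n,\qquad
\langle Z_j^2\rangle\le\delta\kappa^n+\delta^2\sum_{k<n}\kappa^{2n-k}.
\]
Choose $n$ with $\delta\kappa_0^n\ge1$. Then $\langle Z_j^2\rangle\le A\langle\sigma_jZ_j\rangle^2$, where $A$ does not depend on $\delta$.

For $l\in D$, estimate $\tau_l$ by $Z_jZ_{j'}\zeta'_{l'}$, using one of the checks that contain $l$. Let $m_l$ be the conditional mean of $\tau_l$ given $D$, the outputs outside $D$ and the revealed spins. The Cauchy--Schwarz inequality gives $\langle m_l^2\rangle\ge c$, with $c$ independent of $\delta$. With probability tending to one, all but $o(M)$ positions have the required tree neighborhood. Fix such a code.

Given this information, the output at $l\in D$ carries
\[
\Cp-\langle I(\theta m_l)\rangle\le\Cp-\tfrac12E_1\langle m_l^2\rangle
\]
nats. By the chain rule, the mutual information between $(\sigma,\tau)$ and all the outputs is at most $\delta N\ln2+M\Cp-c\gamma M+o(M)$. Choose $\delta$ small and shrink the neighborhood. The conditional entropy of the solution is then at least $cM$.

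Let $F$ be minus the logarithm of the posterior probability of the all-plus solution, so that $\langle F\rangle\ge cM$. Let $F_l$ be the same quantity with the posterior conditioned on $\tau_l=+1$. Then $F_l$ does not depend on $\zeta_l$. The difference $F-F_l$ is the self-information of one binary variable, and so has a bounded second moment. The Efron--Stein inequality gives $\mathrm{Var}\,F\le AM$. Any decoder therefore succeeds with probability at most $\Pr(F\le cM/2)+e^{-cM/2}=O(1/M)$.
\end{pf}

\subsection{Particular channels}

Consider a continuous family of channels ordered by degradation, with noise level $d$, strictly decreasing capacity and Shannon limit $d_0$. If (\ref{stab}) holds at $d_0$, Theorem~\ref{t1} and degradation give $\langle P_e\rangle=O(1/M)$ for every $d<d_0$. If the inequality is strictly reversed, Theorem~\ref{t3} gives $\langle P_e\rangle\to1$ for some $d<d_0$. In particular, apart from the three exceptional codes, $\langle P_e\rangle=O(1/M)$ on every BIOS channel of capacity above the rate, as one sees by adding erasures.

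For the $(2,C,2)$ codes with $C=3,4,5$, one only has to compare $E_1$ at the Shannon limit with $0.7071$, $0.5774$ and $0.5$. The erasure channel has $E_1=2/C$, so all three codes are stable. The BSC has $E_1=0.7692$, $0.6083$ and $0.5010$, so none is. For the Gaussian and Laplace channels $E_1$ is a one-dimensional integral, which was evaluated numerically in Ref.~\cite{TS}. The instability found there for $C=3$ on the Gaussian channel, and for $C=3,4$ on the Laplace channel, thus accounts for all failures to reach the Shannon limit on these channels when $K,L\ge2$.

\section{Conclusions}\label{concl}

We have shown that, for regular MN codes with $K,L\ge2$ and unbiased messages, the local stability of the paramagnetic solution determines the behavior of the optimal decoder near the Shannon limit of any BIOS channel. When the solution is stable, a code of fixed connectivity has the optimal dispersion, the optimal third-order term away from the erasure channel and, for $L\ge3$, the optimal error exponent near capacity. When it is unstable, even the capacity is missed. Neither replica symmetry nor a list of candidate solutions is assumed. The theorems do not cover the marginal case $(C-1)E_1^2=1$, they do not make the neighborhood $\mathcal U$ explicit, and they do not provide an efficient decoder.

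\appendix*
\section{The cases $K=2$, $C\le5$}

The numbers below are evaluations of the elementary expressions (\ref{w}), (\ref{G}), (\ref{curve}) and (\ref{Gamma}). They are rounded, and every comparison in the tables has a margin of at least $9\times10^{-4}$.

\subsection{An extremal channel}

\begin{lemma}\label{ext}
Let $W'$ have $z=1$ with probability $e$, and $z=z_0\in(0,1)$ otherwise. If the capacity and the moment $E_1$ of $W'$ are at least those of $W$, then $G_W(s)\ge G_{W'}(s)$ for all $s\ge0$.
\end{lemma}

\begin{pf}
Fix $s>0$. We have $-w_{zz}=\frac12(e^{4s}-1)[1+(e^{4s}-1)z]^{-3/2}$. As in Lemma~\ref{chan}, the share $\varrho(z)=G_{zz}/\mathcal H''\in(0,1)$ is strictly increasing. At $z=1$ the ratio $-w_{zz}/w_z$ increases with $s$, so $\varrho(1)\le G_z(1,s)/\mathcal H'(1)$.

Choose constants such that $D(z)=G(z,s)-c_0-c_1z-c_2\mathcal H(z)$ satisfies $D(z_0)=D'(z_0)=D(1)=0$. By Rolle's theorem, $D''=(\varrho-c_2)\mathcal H''$ vanishes at some $z_*\in(z_0,1)$. Hence $0<c_2\le\varrho(1)$, and $D$ is convex on $[0,z_*]$ and concave on $[z_*,1]$. It follows that $D\ge0$ and $D'(1)\le0$. The latter gives $c_1\ge G_z(1,s)-c_2\mathcal H'(1)\ge0$. Now average $D$ over $W$ and over $W'$.
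\end{pf}

\subsection{Case (III)}

For $C=3,4,5$ take $\theta_0=0.97,\,0.88,\,0.72$, with $z_0=1-\theta_0^2$ and $1-e=v_c/\theta_0^2$. The resulting channel $W'$ has $E_1=v_c$. Its capacity exceeds $0.667$, $0.501$ and $0.401$ bits respectively. By Lemma~\ref{ext}, $\Lambda_W\ge\Lambda_{W'}$.

\emph{Small overlaps, $x\le\frac12$.} Put $t=\tanh s=2\hat y/(1+\hat y^2)$. Along the curve,
\[
1-v=(1-t)\bigl[1-y\,\nu(\xi,y)\bigr],\qquad
\nu(\xi,y)=\frac{(1-\xi)(1+\xi y)}{(1-\xi y)(1+\xi y^2)} .
\]
Writing $w(z_0,s)=(1-t)\rho$, Eq.~(\ref{w}) becomes $1-z_0=(1-\rho)(1+t\rho)$, and $\rho\ge z_0$. Hence
\[
G_{W'}'(s)\ge(1-t)\Bigl[1-\frac{v_c}{1+z_0t}\Bigr].
\]
So $G_{W'}(s)-\Gamma$ increases from zero as long as $y\nu(1+z_0t)>v_c$.

For $\xi\le\frac14$ we have $y^4<0.29$ and $t\ge\frac{64}{33}v_c\xi$. Moreover $\nu$ increases with $y$. By (\ref{ygrow}),
\[
\ln\frac{y\nu(1+z_0t)}{v_c}\ge\frac{0.71}6\,\xi+\ln\nu(\xi,v_c)+\ln\Bigl(1+\frac{64}{33}z_0v_c\xi\Bigr).
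\]
The right side is concave in $\xi$ and vanishes at $\xi=0$. At $\xi=\frac14$ it exceeds $0.0014$, $0.013$ and $0.042$ for $C=3,4,5$. It is therefore positive on $(0,\frac14]$, and $X<\Lambda_{W'}$ there.

\emph{Intermediate overlaps.} By Lemma~\ref{chan}(b), the function $T$ of $W'$ lies above each of its tangents
\[
\ell(v)=G_{W'}(s)+R\ln2-\ln(1+v_s)+(\ath v_s-s)(1-v).
\]
Since $S$ is convex, it suffices to check $S<\ell$ at the two ends of an interval. Table~\ref{tab1} does so from $x=\frac12$ to a second value of $x$.

\emph{Large overlaps.} The BSC of capacity $R\ln2$ has $z<\bar z=0.231,\,0.392,\,0.5$ for $C=3,4,5$. Put $\ell_1(v)=\frac14(1-v)\ln(1/\bar z)$. Table~\ref{tab1} shows that $S<\ell_1$ at the second value of $x$. By (\ref{S}) this persists for all larger $v<1$. Lemma~\ref{chan} then gives $S<T$ in this range for \emph{every} channel of capacity $R\ln2$. This settles case (III).

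\begin{table}[ht]
\caption{Case (III): the function $S$ and the lines $\ell$, $\ell_1$ at two points of the curve.}\label{tab1}
\begin{ruledtabular}
\begin{tabular}{cccccccc}
$C$&$\tanh s$&$\ell(v)$&$x$&$v$&$S$&$\ell$&$\ell_1$\\\hline
3&$5/9$&$-0.01713+0.63259(1-v)$&0.50&0.80695&0.1038&0.1050&\\
&&&0.82&0.93421&0.0231&0.0245&0.0241\\
4&$1/2$&$-0.02540+0.41685(1-v)$&0.50&0.68980&0.1014&0.1039&\\
&&&0.75&0.81782&0.0413&0.0505&0.0427\\
5&$1/2$&$-0.02365+0.30286(1-v)$&0.50&0.61133&0.0908&0.0941&\\
&&&0.75&0.74748&0.0390&0.0528&0.0438
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Case (IV)}

Since $J$ decreases with $L$, the last step above already proves (\ref{ineq}) for $v\ge0.935$, $0.818$ and $0.748$, when $C=3,4,5$ respectively.

For smaller $v$, compare with the BSC of crossover probability $p=0.06$, $0.11$, $0.14$, whose capacity exceeds $R\ln2$. By Lemma~\ref{chan}(a), $\Lambda_W(v)\ge\ell(v)\equiv G(z,s)-s(1-v)$ for every $s\ge0$, where $z=4p(1-p)$. Since $X$ is convex in $v$ along the curve, it suffices to check $X<\ell$ at the ends of intervals covering the remaining range. Table~\ref{tab2} does so. The point $x=0$ stands for $v=v_c$.

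Finally, $E_1\le(1-2p)^2=0.7744,\,0.6084,\,0.5184$, which is less than $v_c$ in each case. So (\ref{stab}) holds for $L\ge3$. This completes the proof of Proposition~\ref{main}.

\begin{table}[ht]
\caption{Case (IV): the function $X$ and the line $\ell$ at the left and right ends of each interval.}\label{tab2}
\begin{ruledtabular}
\begin{tabular}{ccccccccccc}
$C$&$\tanh s$&$G(z,s)$&$x$&$v$&$X$&$\ell$&$x$&$v$&$X$&$\ell$\\\hline
3&$1/4$&0.05547&0&0.79370&0&0.0028&0.50&0.86175&0.0161&0.0202\\
3&$3/4$&0.16816&0.50&0.86175&0.0161&0.0336&0.80&0.94488&0.0947&0.1145\\
4&$1/2$&0.18225&0&0.69336&0&0.0138&0.75&0.85990&0.0736&0.1053\\
5&$1/2$&0.21848&0&0.62996&0&0.0152&0.75&0.80134&0.0643&0.1094
\end{tabular}
\end{ruledtabular}
\end{table}

\end{document}
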